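# A Short Proof of the Game Regret Bound for Adaptive CVaR Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ada-CVaR algorithm of Curi, Levy, Jegelka and Krause minimizes the Conditional Value-at-Risk (CVaR) of $N$ losses through a game between a learner and a sampler. Their main theorem bounds the game regret after $T$ rounds by $O(\sqrt{TN\log N}+\epsilon T)$, where $\epsilon$ is the learner's optimization error. We give a short proof that imports no regret bound. The sampler changes one weight per round, and its normalizing constant is affine in that weight, so the change in the potential can be written down exactly. The printed statement needs two corrections, both implicit in its original proof. We show by counterexample that it is false if either is omitted.

## 1 Introduction

A model that is accurate on average may still fail on its hardest examples. Risk-averse learning therefore minimizes the *CVaR*, which on a finite data set is the mean of the $k$ largest losses. Curi et al. (2020) do this with an *adaptive sampler* that looks at one example per round. They analyze it by reduction to a bandit problem whose arms are the $\binom Nk$ subsets of size $k$, and then invoke a regret bound of Alatur et al. (2020).

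Neither the reduction nor the bandit result is needed. We control the sampler with one identity for its normalizing constant (Section 4.1) and the learner with a telescoping sum (Section 4.2). Adding the two bounds gives the theorem, for every $k$, without convexity, and with the original learning rate (Section 4.3). These three subsections contain the whole proof. The appendices concern only the corrections to the statement.

## 2 Related Work

**Combinatorial Bandits.** The closest argument, and the simplest earlier one we know, is that of Curi et al. (2020) completed by Lemma 1 of Alatur et al. (2020). It matches comparators in the two problems through a pair of linear programs, builds a loss estimate for every subset, and applies the second-order regret inequality for exponential weights. It then expands the second moment of each estimate, cancels cross terms, and exchanges sums over subsets and elements. The cancellation uses the fact that only one coordinate is observed. We use that fact at the outset, which removes these steps. Cesa-Bianchi and Papini (2026) show that the sampler's rate is optimal up to the logarithm when $2\le k\le N/2$.

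**Distributionally Robust Optimization.** Later analyses treat convex losses and change the sampler. Roux et al. (2021) obtain high-probability bounds using $k$ observations per round. They also stress that bounds against a fixed comparator are weaker than bounds against one chosen in hindsight. Soma et al. (2022) remove the logarithm using Tsallis-entropy mirror descent with Bregman projections.

**Potential Arguments.** Our tools are classical. The logarithmic potential and importance weighting come from EXP3 (Auer et al., 2002). For $k=1$, our Lemma 1 is the usual analysis of its loss-based form (see Bubeck and Cesa-Bianchi, 2012). Following a potential along the one sampled coordinate is also the method of Abernethy et al. (2015). Lemma 2 is the be-the-leader lemma (Kalai and Vempala, 2005), and solving a game by adding regrets follows Freund and Schapire (1999). Our contribution is the observation that, through identity (5), general $k$ takes essentially no more work than $k=1$.

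## 3 Problem Statement

Fix integers $N\ge2$ and $1\le k\le N$, where $k=\lfloor\alpha N\rfloor$ for a risk level $\alpha$. Let $\Theta$ be any set, and let $L(\theta)\in[0,1]^N$ be the vector of losses of $\theta\in\Theta$. Define

$$
\mathcal Q^\alpha=\Big\{q\in\mathbb R^N:\ 0\le q_i\le \tfrac1k,\ \sum_i q_i=1\Big\},\qquad J(\theta,q)=q^\top L(\theta).
$$

The empirical CVaR of a vector $u$ is $\hat{\mathbb C}^\alpha[u]=\max_{q\in\mathcal Q^\alpha}q^\top u$. Minimizing it over $\theta$ is a zero-sum game with payoff $J$.

**Game Regret.** Let $(\theta^\star,q^\star)$ be a saddle point of $J$. If the players choose $(\theta_t,q_t)$ in round $t$, the quantity to be bounded is

$$
\operatorname{GameRegret}_T=\sum_{t=1}^T\big(J(\theta_t,q^\star)-J(\theta^\star,q_t)\big).\tag{1}
$$

The sampler is randomized. As in the lemma of Alatur et al. on which the original theorem rests, regret is bounded in expectation.

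## 4 Ada-CVaR: A One-Coordinate Analysis

For positive weights $w\in\mathbb R^N$, let

$$
Z(w)=\sum_{|I|=k}\ \prod_{j\in I}w_j,\qquad
q_i(w)=\frac1{kZ(w)}\sum_{|I|=k,\ I\ni i}\ \prod_{j\in I}w_j .\tag{2}
$$

Thus $kq_i(w)$ is *the fraction of $Z(w)$ contributed by monomials containing $w_i$*. These fractions are the marginals of the $k$-determinantal point process with kernel $\operatorname{diag}(w)$. They lie in $(0,1]$, and they sum to $k$ because each monomial is counted $k$ times. Hence $q(w)\in\mathcal Q^\alpha$.

**Algorithm 1 (Ada-CVaR with the oracle-BTL learner).** Start from $w_1=\mathbf 1$. For $t=1,\dots,T$:

1. The sampler announces $q_t=q(w_t)$.
2. The learner plays Be-The-Leader (BTL) with error $\epsilon$. That is, it picks $\theta_t$ with
$$
\sum_{s\le t}J(\theta_t,q_s)\le m_t+\epsilon,\qquad m_t:=\inf_{\theta\in\Theta}\sum_{s\le t}J(\theta,q_s).\tag{3}
$$
3. The sampler draws an index $i\sim q_t$ and changes only that weight:
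$$
w_{t+1,i}=w_{t,i}\exp(\eta\, g_{t,i}/q_{t,i}),\qquad g_t:=L(\theta_t)-\mathbf 1\in[-1,0]^N.\tag{4}
$$

**Two Corrections to the Printed Statement.** Algorithm 1 is the procedure to which the original proof applies. The printed description differs from it in two places.

- *The shift by $\mathbf 1$.* The printed update has $L(\theta_t)$ in place of $g_t$. The lemma cited for it concerns nonpositive exponents, that is, update (4). The shift leaves the learner's problem and the definition (1) unchanged. Without it, the expected game regret can be $\Omega(T/\log^2T)$ (Proposition 1).
- *The scale of $\epsilon$.* The original proof charges the oracle error to the sum in (3), whereas the printed assumption charges it to the average. The two agree for an exact oracle. With error $\epsilon$ on the average, the game regret can be at least $T/2$, however small $\epsilon>0$ is (Proposition 2).

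### 4.1 Sampler ($q$-Player)

**Lemma 1.** *Let the learner be arbitrary, provided it chooses $\theta_t$ before the draw of round $t$. For every $\eta>0$ and every fixed $q\in\mathcal Q^\alpha$,*

$$
\mathbb E\sum_{t=1}^T\big(J(\theta_t,q)-J(\theta_t,q_t)\big)\le\frac{1}{k\eta}\log\binom Nk+\frac{\eta NT}{2}.
$$

*Proof.* Suppose that $i$ is drawn in round $t$, and put $x=\eta g_{t,i}/q_{t,i}\le0$. The update multiplies a fraction $kq_{t,i}$ of $Z(w_t)$ by $e^x$ and leaves the rest alone, so

$$
\frac{Z(w_{t+1})}{Z(w_t)}=1+kq_{t,i}\,(e^x-1).\tag{5}
$$

Since $\log(1+y)\le y$, and $e^x-1\le x+x^2/2$ for $x\le0$, the logarithm of (5) is at most $k\eta g_{t,i}+k\eta^2/(2q_{t,i})$. Average over $i\sim q_t$ and sum over $t$, starting from $Z(w_1)=\binom Nk$:

$$
\mathbb E\log Z(w_{T+1})\le\log\binom Nk+k\eta\,\mathbb E\sum_t q_t^\top g_t+\frac{k\eta^2NT}{2}.\tag{6}
$$

On the other hand, $Z(w)$ is at least its largest monomial, so $\log Z(w)$ is at least the sum of the $k$ largest $\log w_j$. That sum is at least $\sum_j kq_j\log w_j$, because the coefficients $kq_j$ lie in $[0,1]$ and add up to $k$. By (4), the $j$-th log-weight starts at $0$, and its increment in round $t$ has conditional mean $\eta g_{t,j}$. Therefore

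$$
\mathbb E\log Z(w_{T+1})\ge k\eta\,\mathbb E\sum_t q^\top g_t.\tag{7}
$$

Compare (6) with (7), divide by $k\eta$, and use $(q-q_t)^\top g_t=J(\theta_t,q)-J(\theta_t,q_t)$. ∎

### 4.2 Learner ($\theta$-Player)

**Lemma 2.** *Under (3), every $\theta\in\Theta$ satisfies $\sum_{t=1}^T\big(J(\theta_t,q_t)-J(\theta,q_t)\big)\le\epsilon T$.*

*Proof.* With $m_0=0$, we have $m_{t-1}+J(\theta_t,q_t)\le\sum_{s\le t}J(\theta_t,q_s)\le m_t+\epsilon$. Sum over $t$ and use $m_T\le\sum_tJ(\theta,q_t)$. ∎

### 4.3 Guarantees for CVaR Optimization

**Theorem 1 (Game Regret; Curi et al., 2020, Theorem 1).** *Let $L_1,\dots,L_N:\Theta\to[0,1]$ be arbitrary, and run Algorithm 1 with $\eta=\sqrt{\log N/(NT)}$. For every fixed $\theta\in\Theta$ and $q\in\mathcal Q^\alpha$,*

$$
\mathbb E\sum_{t=1}^T\big(J(\theta_t,q)-J(\theta,q_t)\big)\le\tfrac32\sqrt{TN\log N}+\epsilon T .
$$

*In particular, this bounds $\mathbb E\operatorname{GameRegret}_T$ for every saddle point.*

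*Proof.* Add Lemmas 1 and 2 and use $\binom Nk\le N^k$. ∎

**Corollary 1 (Online to Batch Conversion).** *If $\bar\theta$ is drawn uniformly from $\theta_1,\dots,\theta_T$, then*

$$
\hat{\mathbb C}^\alpha\big[\mathbb E L(\bar\theta)\big]\le\inf_{\theta\in\Theta}\hat{\mathbb C}^\alpha[L(\theta)]+\tfrac32\sqrt{N\log N/T}+\epsilon .
$$

*Proof.* In Theorem 1, bound $J(\theta,q_t)$ by $\hat{\mathbb C}^\alpha[L(\theta)]$, divide by $T$, and optimize over $q$ and $\theta$. ∎

The corresponding corollary of Curi et al. is printed with the expectation outside the CVaR, although its proof bounds $\mathbb EJ(\bar\theta,q)$ only for fixed $q$. The printed form fails for every sampler. Take $k=1$, $\Theta=[0,1]$ and $L(\theta)=(\theta,1-\theta)$. An exact oracle may always return an endpoint, whose CVaR is $1$, while the optimum is $1/2$.

## 5 Conclusions

The game regret bound for Ada-CVaR follows from identity (5), two scalar inequalities, and telescoping. Subsets are needed only to define the polynomial $Z$, and the rest of the argument works with its $N$ variables.

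## Broader Impact

This work is theoretical. Its practical message is that implementations should use the shifted update (4), or else mix in uniform samples as in Appendix B. Otherwise the sampler can lose track of the hardest examples.

## A Why the Corrections Are Needed

Theorem 1 does not depend on this appendix. Both examples have $k=1$, so that $q_t$ is proportional to $w_t$, and both use $\eta=\sqrt{\log N/(NT)}$.

### A.1 The Unshifted Update

**Proposition 1.** *Let $N=2$ and $L(\theta)=(1,\tfrac12)$ for all $\theta$. If $g_t$ is replaced by $L(\theta_t)$ in (4), then $\mathbb E\operatorname{GameRegret}_T=\Omega(T/\log^2T)$.*

*Proof.* Here $q^\star=(1,0)$, and the game regret is $\frac12\sum_tq_{t,2}\ge0$. Let $y_t=\log(w_{t,1}/w_{t,2})$, so that $y_1=0$ and $q_{t,2}=1/(1+e^{y_t})$. Drawing index 1 raises $y_t$ by $\eta(1+e^{-y_t})$. Drawing index 2 lowers it by $\frac\eta2(1+e^{y_t})$. The mean increment is $\eta/2$.

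Define $h$ by $e^h=8\log T/\eta$. Take $T$ large enough that $4\eta\le1$ and $0<h\le\log T-3$.

*Step 1: $y_t$ reaches $h$.* Let $n=\lfloor T/4\rfloor$, and let $\sigma$ be the first $t$ with $y_t\notin(-1,h)$, capped at $n+1$. Upward steps before $\sigma$ are at most $4\eta$, so $y_\sigma\le h+1$. Optional stopping gives $\mathbb Ey_\sigma=\frac\eta2\mathbb E[\sigma-1]\ge0$. It follows that

$$
\mathbb P(y_\sigma>-1)\ge\frac1{h+2},\qquad
\mathbb P(\sigma=n+1)\le\frac{2(h+1)}{\eta n}=O\Big(\frac{\log T}{\sqrt T}\Big).
$$

Hence $y_\sigma\in[h,h+1]$ with probability $\Omega(1/\log T)$.

*Step 2: index 2 is drawn.* Condition on any such history and consider the next $\lfloor1/\eta\rfloor$ rounds. Until index 2 is drawn, each step is upward and at most $2\eta$. So $y_t\in[h,h+3]$ and $q_{t,2}\ge e^{-h-4}$. Index 2 is therefore drawn in these rounds with probability at least

$$
1-(1-e^{-h-4})^{\lfloor1/\eta\rfloor}=\Omega(1/\log T).
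$$

The first such draw lowers $y_t$ by at least $\eta e^h/2=4\log T$, to at most $-3\log T$.

*Step 3: the sampler stays there.* While only index 2 is drawn, $y_t$ decreases and $q_{t,1}\le T^{-3}$. With conditional probability at least $1-T^{-2}$, index 1 is not drawn again. For large $T$, at least $T/2$ rounds remain, and each has $q_{t,2}\ge\frac12$.

Altogether, the game regret is at least $T/8$ with probability $\Omega(1/\log^2T)$. ∎

### A.2 Oracle Error on the Average

Write $\bar q_t=\frac1t\sum_{s\le t}q_s$. Call an oracle *$\epsilon$-correct* if, given a distribution $q$, it returns $\hat\theta$ with $J(\hat\theta,q)\le\inf_\theta J(\theta,q)+\epsilon$. This is Assumption 1 of Curi et al.

**Proposition 2.** *Fix $\epsilon\in(0,\frac12)$. For all large even $N$ and $T=N\lceil\log^2N\rceil$, there are losses and an $\epsilon$-correct oracle with the following property. If the sampler uses (4) and $\theta_t$ is the oracle's answer to $\bar q_t$, then $\operatorname{GameRegret}_T\ge T/2$ on every run.*

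Here $\sqrt{TN\log N}+\epsilon T=(\epsilon+o(1))T$. Since $\epsilon$ is arbitrary, no absolute constant makes the theorem true under this reading.

*Proof.* Let $\Theta=\{0,\dots,N\}$ and $L_i(\theta)=\mathbb 1[i\le\theta]$, except that $L_1(0)=\epsilon$. The saddle point is $\theta^\star=0$, $q^\star=(1,0,\dots,0)$. Given $q$, the oracle returns the largest $\theta$ with $\sum_{i\le\theta}q_i\le\epsilon$. Its answer has $J(\theta,q)\le\epsilon$, so it is $\epsilon$-correct.

Let $a_t=\max_{s\le t}\|\bar q_s\|_\infty\ge 1/N$. No weight exceeds $1$, so $\|q_t\|_\infty\le1/r$ whenever $r$ weights equal $1$. During the first $N/2$ rounds, at least $N/2$ weights are untouched. Hence $a_{N/2}\le2/N$.

Suppose that $a_t\le\epsilon$, and put $r=\lfloor\epsilon/a_t\rfloor\ge\epsilon/(2a_t)$. Then $\theta_s\ge r\ge1$ for all $s\le t$. The first $r$ indices have thus always had $g_{s,i}=0$, and their weights still equal $1$. So $\|q_{t+1}\|_\infty\le2a_t/\epsilon$, and

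$$
a_{t+1}\le a_t\Big(1+\frac{2}{\epsilon(t+1)}\Big)\le a_t\Big(\frac{t+1}{t}\Big)^{2/\epsilon}.
$$

For large $N$ we have $\frac2N(2T/N)^{2/\epsilon}\le\epsilon$. Induction then gives $a_t\le\frac2N(2t/N)^{2/\epsilon}\le\epsilon$ for $N/2\le t\le T$. Therefore $\theta_t\ge1$ in every round, and each term of (1) is at least $1-\epsilon$. ∎

## B Alternative Corrections

The printed oracle and the printed update can each be kept if something else is changed.

**Keeping the Printed Oracle.** Call an $\epsilon$-correct oracle on $q_t$ instead of $\bar q_t$. The conclusion of Lemma 2 then holds term by term, and Theorem 1 follows unchanged.

**Keeping the Printed Update.** Add uniform exploration, as in Auer et al. (2002). Assume $T>N\log N$, since otherwise the regret bound is trivial. Put $\gamma=\eta N<1$, play

$$
q_t=(1-\gamma)\,q(w_t)+\frac\gamma N\mathbf 1\in\mathcal Q^\alpha,
$$

and multiply the drawn weight by $e^x$, where $x=\eta L_i(\theta_t)/q_{t,i}\in[0,1]$. The identity behind (5) and the inequality $e^x-1\le x+x^2$ give

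$$
\log\frac{Z(w_{t+1})}{Z(w_t)}\le k\,q_i(w_t)(e^x-1)\le\frac{k}{1-\gamma}\Big(\eta L_i(\theta_t)+\frac{\eta^2}{q_{t,i}}\Big).
$$

Average and sum as in (6), and compare with (7), which now holds with $L(\theta_t)$ in place of $g_t$. This yields

$$
(1-\gamma)\,\mathbb E\sum_tJ(\theta_t,q)\le\mathbb E\sum_tJ(\theta_t,q_t)+\frac{\log N}{\eta}+\eta NT .
$$

Since $J\le1$, removing the factor $1-\gamma$ costs at most $\gamma T=\eta NT$. Theorem 1 therefore holds for this sampler with $3$ in place of $\frac32$.
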